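# Zooming on the Arms That Never Fell Behind: Adversarial Lipschitz Bandits and Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Lipschitz bandits, regret is small when the near-optimal arms are easy to cover. For adversarial rewards, the known guarantees must cover every arm that is near-optimal at *some* time. We show that it suffices to cover, separately at each of logarithmically many checkpoints, the arms that have stayed close to the leader at *all* times so far.

We call the resulting exponent $z$ the *persistent zooming dimension*. Our algorithm has regret $O(T^{(z+1)/(z+2)}(\log T)^{1/(z+2)})$ with high probability, in any metric space and against an adaptive adversary. The new dimension is at most the adversarial zooming dimension of Podimata and Slivkins, and can be zero when their bound is no better than the worst case.

We give two further consequences. First, we determine, up to logarithmic factors, the optimal regret on the unit cube when a stochastic prefix is followed by an arbitrary continuation. Second, an unknown amount $C$ of corruption adds only $O(C)$ to the regret. For doubling spaces, this answers a question of Kang, Hsieh and Lee.

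## 1 Introduction

A bandit algorithm repeatedly picks an arm and sees the reward of that arm alone. In *Lipschitz bandits*, the arms form a metric space and nearby arms have similar mean rewards. The main technique is *adaptive discretization*, which uses a fine mesh only where rewards look good. For stochastic rewards, its regret is governed by the *zooming dimension* (Kleinberg et al., 2019; Bubeck et al., 2011).

Podimata and Slivkins (2021) brought this technique to adversarial rewards. Their *adversarial zooming dimension*, $\mathtt{AdvZoomDim}$, charges for an arm if its average reward is close to the best at any one sufficiently late time. Thus a single moment at which all arms are tied erases the instance-dependent gain. This may seem unavoidable, since an adversary can revive any arm. We show that revived arms need not be charged for: the lead built up over such an arm pays for discretizing it coarsely.

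**Problem Statement.** We are given a horizon $T\ge2$ and a metric space $(\mathcal A,\mathcal D)$ of diameter at most $1$. In round $t$, an adversary who knows the past chooses a $1$-Lipschitz function $\mu_t:\mathcal A\to[0,1]$ and the distribution of a reward function $g_t:\mathcal A\to[0,1]$. The algorithm simultaneously chooses $x_t\in\mathcal A$ and observes $g_t(x_t)$.

Write $\mathbb E_t$ for expectation given the past and the adversary's choice, and let $\nu_t(x)=\mathbb E_t[g_t(x)]$. The standard problem has $\nu_t=\mu_t$. We also allow *corruption*, of unknown total amount
$$C=\sum_{t\le T} c_t,\qquad c_t=\sup_x|\nu_t(x)-\mu_t(x)|.$$
Regret is
$$R(T)=\sup_{x\in\mathcal A}\sum_{t\le T}\big(\mu_t(x)-\mu_t(x_t)\big).$$

For uncorrupted deterministic rewards this is the realized regret. For uncorrupted random rewards, it bounds the realized regret against any fixed finite set $F$ of arms, up to $O(\sqrt{T\ln(2|F|/\delta)})$ with probability $1-\delta$. Some such restriction is necessary, as one sees by giving each of infinitely many arms an independent fair coin.

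**Our Results.** Our algorithm, CreditZooming, satisfies
$$R(T)\le O\Big(T^{\frac{z+1}{z+2}}\big(\gamma\ln(T/\delta)\big)^{\frac1{z+2}}+C\Big)\tag{1.1}$$
with probability at least $1-\delta$. Here $z$ is the persistent zooming dimension with multiplier $\gamma$. The algorithm knows none of $z,\gamma,C$.

The table compares (1.1) with earlier adversarial bounds. It writes $d$ for the covering dimension and $C_{\rm dbl}$ for the doubling constant.

| | Arms to be covered | Factor on $T^{\frac{z+1}{z+2}}\gamma^{\frac1{z+2}}$ | Setting |
|---|---|---|---|
| Podimata and Slivkins (2021) | near-optimal at some time | $\sqrt d\,C_{\rm dbl}^{1/(z+2)}\ln^5T$ | oblivious adversary |
| Liu et al. (2026) | near-optimal at some time | $\sqrt{d2^d}\,\ln T$ | oblivious adversary, $z$ known |
| This paper | never far behind so far | $(\ln T)^{1/(z+2)}$ | adaptive adversary, corruption |

The main gain is in the exponent: on $[0,1]^d$, the guarantee can drop from $T^{(d+1)/(d+2)}$ to $\sqrt{T\ln T}$. The logarithmic factor also improves, to that of the stochastic zooming algorithm.

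**Persistent Zooming Dimension.** Define the *lag* of arm $x$ and its *peak lag* by
$$\mathrm{lag}_t(x)=\sup_{y\in\mathcal A}\sum_{s\le t}\big(\mu_s(y)-\mu_s(x)\big),\qquad M_t(x)=\max_{s\le t}\mathrm{lag}_s(x).$$
The *persistently $\varepsilon$-optimal* arms at time $t$ are
$$S_t(\varepsilon)=\{x:M_t(x)\le\varepsilon t\}.$$

Let $\mathcal N_\varepsilon(S)$ be the least number of sets of diameter at most $\varepsilon$ that cover $S$. Given a multiplier $\gamma\ge1$ and a slack $\kappa\ge1$, let $\mathtt{PersDim}_{\gamma,\kappa}$ be the least $z\ge0$ such that
$$\mathcal N_\varepsilon\big(S_t(\kappa\varepsilon)\big)\le\gamma\varepsilon^{-z}\quad\text{for all powers of two }t<T\text{ and all }\varepsilon\in[t^{-1/2},1].\tag{1.2}$$
Against an adaptive adversary, this is evaluated on the realized sequence $\mu_1,\dots,\mu_T$.

We use slack $O(\ln T)$ in general and slack $1$ in doubling spaces. The slack in $\mathtt{AdvZoomDim}$ is of order $\ln^{3/2}T$. The essential difference is that $S_t$ is an intersection over time, whereas $\mathtt{AdvZoomDim}$ covers a union.

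**Examples.** Suppose the first $1\%$ of the rounds on the unit cube are stochastic with zooming dimension $z$. Then (1.1) holds with this $z$, whatever happens in the other $99\%$. We also treat shorter prefixes, with a lower bound that matches up to logarithmic factors for every mean reward function.

**Challenges and Techniques.** We cannot afford to estimate lags directly. That would require sampling every region at a prescribed rate, and the adversary could make those samples expensive.

We instead track the algorithm's own *lead* over each arm. We design the selection rule so that a weighted sum of inverse sampling probabilities, the arm's *credit*, approximates the lead within constant factors on both sides. Credit is observable and never decreases. Hence an arm that was once far behind keeps a large credit, and the algorithm keeps a large lead over it. Each epoch spends a small share of the credit on a coarser mesh and a slower learning rate around that arm.

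**Application: Corruptions.** For stochastic rewards with unknown corruption chosen before the current arm is seen, Kang et al. (2023) prove regret $\widetilde O\big((1+C^{1/(z+2)})\,T^{(z+1)/(z+2)}\big)$ and a lower bound of $\Omega(C)$. They ask whether the dependence on $C$ can be additive. Bound (1.1) gives the optimal additive term.

### 1.1 Related Work

**Lipschitz Bandits.** The worst-case rates and the stochastic zooming bounds are due to Kleinberg (2004), Kleinberg et al. (2019) and Bubeck et al. (2011). Slivkins (2014) gives matching lower bounds. Potfer and Perchet (2026) obtain sharper, purely stochastic bounds when the set of maximizers is large. We do not recover that refinement.

The closest work is Podimata and Slivkins (2021). Our credit is a variant of their *total confidence term*, and the idea of letting it control the discretization is theirs. What we add is the two-sided comparison with the lead, and its use to control peak lag. Liu et al. (2026) extend their approach to delayed feedback and keep the union over time.

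**Adversarial Bandits.** Our update is ML-Prod (Gaillard et al., 2014), applied to the optimistic estimates of EXP3.P (Auer et al., 2002). Linear updates with bandit feedback also appear in Freeman et al. (2020). Lattimore (2015) studies unequal regret guarantees across arms, and our budget constraint (2.1) has the form of his Pareto frontier.

Exploiting negative regret against bad arms is a theme of best-of-both-worlds algorithms (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). In particular, Lee et al. (2021) use a regret bound with a negative term to control estimation error.

**Corruptions.** The model is due to Lykouris et al. (2018). For finitely many arms, Gupta et al. (2019) obtain an additive corruption term using epochs in which no arm is permanently eliminated. Our algorithm shares that feature.

### 1.2 Paper Organization

Section 2 defines the algorithm, Section 3 states the main theorem, and Section 4 outlines its proof. Section 5 compares the dimensions, Section 6 gives examples and the lower bound, and Section 7 treats corruptions. The appendices contain the remaining proofs.

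## 2 Our Algorithm: Credit Zooming

Fix $\delta\in(0,1)$ and set
$$L=\ln(T^3/\delta),\quad K=\lceil\log_2T\rceil,\quad n_k=2^k,\quad \alpha_k=\frac1{2K}+\frac1{2(K-k)(K-k+1)}.$$
Note that $\sum_{k=0}^{K-1}\alpha_k\le1$. A *scale* is a number in $\{1,\frac12,\frac14,\dots\}$.

Let $k_0$ be the least integer with $n_{k_0}\ge44L$. The first $n_{k_0}$ rounds are a warm-up, in which we play a fixed arm. For $k_0\le k<K$, *epoch* $k$ consists of the rounds $n_k<t\le\min(2n_k,T)$. Every arm $x$ has a credit $V_t(x)$, which is $0$ throughout the warm-up.

**The Discretization Rule.** At the start of epoch $k$, consider a scale $\varepsilon$ as a candidate *floor*.

1. Give each arm $x$ a *radius*. This is the largest scale $r\ge\varepsilon$ with $24n_kr\le\alpha_kV_{n_k}(x)$, or $\varepsilon$ if there is no such scale.
2. Let $X_r$ be the set of arms of radius $r$. By a fixed greedy rule, choose a maximal set $P_r\subseteq X_r$ with pairwise distances greater than $r$.
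3. Call $\varepsilon$ *affordable* if
$$44L\sum_r\frac{|P_r|}{r}\le n_k\varepsilon.\tag{2.1}$$

The greedy construction is abandoned once (2.1) is violated. The floor $1$ is affordable because it yields a single arm. No floor below $44L/n_k$ is affordable.

We adopt the smallest affordable floor, $\varepsilon_k$. Denote its radii by $r_k(\cdot)$ and its *active arms* by $A_k=\bigcup_rP_r$. By maximality, we can assign to every arm $x$ an active arm $\mathtt{act}_k(x)$ that has the same radius and lies within distance $r_k(x)$ of $x$.

**The Selection Rule.** For $u\in A_k$, put
$$\eta(u)=\frac{L}{n_k\,r_k(u)},\qquad\beta(u)=44\,\eta(u),\qquad B=\sum_{u\in A_k}\beta(u).$$
Start the epoch with weights $w_{n_k+1}(u)=1/|A_k|$. Round $t$ of the epoch has three steps.

1. Draw $x_t$ from $p_t(u)=\eta(u)w_t(u)/Z_t$, where $Z_t=\sum_v\eta(v)w_t(v)$. Observe $G_t=g_t(x_t)$.
2. For each $u\in A_k$, update
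$$w_{t+1}(u)=w_t(u)\left[1+\eta(u)\left(\frac{G_t\mathbf 1\{x_t=u\}+\beta(u)}{p_t(u)}-G_t-B\right)\right].\tag{2.2}$$
3. For each arm $x$, with $u=\mathtt{act}_k(x)$, set $V_t(x)=V_{t-1}(x)+\beta(u)/p_t(u)$.

**Remarks.** The definitions and (2.1) give
$$B\le\varepsilon_k\le r_k(u)\le1,\qquad \frac1T\le\eta(u)\le\frac1{44},\qquad |A_k|\le\frac{n_k}{44}.\tag{2.3}$$
Credit is stored as one counter per active arm and epoch. A round therefore takes $O(|A_k|)$ time, and the geometry of $\mathcal A$ is consulted only between epochs.

## 3 Our Results

Let $\kappa_k=60/\alpha_k$, so that $60\le\kappa_k\le120K$. With $r$ and $\varepsilon$ ranging over scales, define
$$N_k(r)=\mathcal N_r\big(S_{n_k}(\kappa_kr)\big),\qquad\Phi_k=\min_{\varepsilon\ge1/n_k}\Big\{n_k\varepsilon+L\sum_{r\ge\varepsilon}\frac{N_k(r)}r\Big\}.$$
Call the action space *$\lambda$-doubling* if, for every $r>0$, each set of diameter at most $2r$ can be covered by $\lambda$ sets of diameter at most $r$.

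We bound regret in terms of the floors, then the covering numbers, and finally the dimension.

**Theorem 3.1.** With probability at least $1-\delta$, CreditZooming satisfies all of the following, with absolute constants:
$$R(T)\le O\Big(\sqrt{TL}+C+\sum_{k_0\le k<K}n_k\varepsilon_k\Big),\tag{3.1}$$
$$R(T)\le O\Big(\sqrt{TL}+C+\sum_{k_0\le k<K}\Phi_k\Big),\tag{3.2}$$
$$R(T)\le O\Big(T^{\frac{z+1}{z+2}}(\gamma L)^{\frac1{z+2}}+C\Big)\quad\text{for every }\gamma\ge1,\text{ where }z=\mathtt{PersDim}_{\gamma,120K}.\tag{3.3}$$
In a $\lambda$-doubling space, (3.3) also holds with $z=\mathtt{PersDim}_{\gamma,1}$ and a constant that depends only on $\lambda$.

**Special cases.** Take $C=0$. Covering all of $\mathcal A$ gives the worst-case exponent $(d+1)/(d+2)$. For $N$ arms, the choice $\gamma=N$ gives $z=0$ and regret $O(\sqrt{NTL})$.

## 4 Regret Analysis (Outline)

The lemmas below are proved in Appendix B. We may assume $n_{k_0}<T$. Otherwise $T\le88L$, and the theorem follows from $R(T)\le T$.

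**Part I: Properties of the Weights.** The bonus $\beta(u)$ keeps the weights away from zero, so no explicit exploration is needed.

**Lemma 4.1.** In each round $t$ of epoch $k$, the vector $w_{t+1}$ given by (2.2) is a probability vector. For all $u\in A_k$, we have $w_{t+1}(u)\ge T^{-2}$ and $\eta(u)\beta(u)/p_t(u)\le2$.

**Part II: Credit Tracks the Lead in One Epoch.** A log-weight is confined to an interval of length $2\ln T$. The bonus, which pushes it up, must therefore balance the lead, which pushes it down. Let $\ell_s(u)=\mathbb E_s[G_s]-\nu_s(u)$.

**Lemma 4.2.** With probability at least $1-\delta/2$, the following holds for every epoch $k$, every $u\in A_k$ and every round $t$ of the epoch:
$$\frac14\sum_{s=n_k+1}^t\frac{\beta(u)}{p_s(u)}-2n_kr_k(u)\ \le\sum_{s=n_k+1}^t\ell_s(u)\ \le\sum_{s=n_k+1}^t\frac{\beta(u)}{p_s(u)}+n_kr_k(u).$$

Call this the *clean event*. The next two lemmas hold deterministically on it.

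**Part III: From Credit to Peak Lag.** Define
$$\mathrm{lead}_t(x)=\sum_{s\le t}\big(\mathbb E_s[\mu_s(x_s)]-\mu_s(x)\big),\qquad H_k=n_{k_0}+2C+3\sum_{k_0\le j<k}n_j\varepsilon_j.$$

**Lemma 4.3.** For $k_0\le k\le K$, all $t\le\min(n_k,T)$ and all $x\in\mathcal A$,
$$\tfrac18V_t(x)-H_k\le\mathrm{lead}_t(x)\le\tfrac98V_t(x)+H_k,\tag{4.1}$$
$$M_t(x)\le\tfrac98V_t(x)+2H_k.\tag{4.2}$$

**Part IV: The Final Regret Bound.** By (4.1), regret is essentially at most $H_K$. By (4.2), arms with a small radius are persistently near-optimal. They are thus easy to cover, which makes a small floor affordable.

**Lemma 4.4.** For $k_0\le k<K$, we have $H_{k+1}\le(1+2\alpha_k)H_k+264\,\Phi_k$.

Since $\sum_k\alpha_k\le1$, unrolling this recursion loses only a factor $e^2$.

## 5 PersDim and the Earlier Dimensions

**Stochastic rewards.** Suppose $\mu_t=f$ for all $t$, and let $\Delta=\sup f-f$. The zooming dimension $\mathtt{ZoomDim}_{\gamma,\kappa}$ of $f$ is the least $z\ge0$ with $\mathcal N_\varepsilon(\{\Delta\le\kappa\varepsilon\})\le\gamma\varepsilon^{-z}$ for all $\varepsilon\in(0,1]$. Here $M_t=t\Delta$, so
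$$\mathtt{PersDim}_{\gamma,\kappa}\le\mathtt{ZoomDim}_{\gamma,\kappa}.\tag{5.1}$$

**Adversarial rewards.** Podimata and Slivkins use a set of representative arms that contains a point within $1/T$ of every arm. Let $\mathcal A_\varepsilon$ consist of the representative arms $x$ such that
$$\mathtt{AdvGap}_t(x)<30\,\varepsilon\ln T\sqrt{d\ln(C_{\rm dbl}T)}\quad\text{for some }t>\varepsilon^{-2}/9.$$
Then $\mathtt{AdvZoomDim}_\gamma$ is the least $z$ with $\mathcal N_\varepsilon(\mathcal A_\varepsilon)\le\gamma\varepsilon^{-z}$ for all $\varepsilon$.

Their gap $\mathtt{AdvGap}_t$ is $\mathrm{lag}_t/t$ computed from realized rewards. The hypothesis on it below is automatic for deterministic rewards, or if gaps are computed from means. It also leaves room for sampling error.

**Lemma 5.1.** Let $T\ge16$, $d\ge1$ and $1\le\kappa\le12\ln^{3/2}T$. Suppose $\mathtt{AdvGap}_t\le\mathrm{lag}_t/t+2\sqrt{d/t}\,\ln T$ on the representative arms, for all $t$. If $z=\mathtt{AdvZoomDim}_\gamma$, then $\mathtt{PersDim}_{2^z\gamma,\kappa}\le z$.

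*Proof.* Let $\varepsilon\ge t^{-1/2}$ and $x\in S_t(\kappa\varepsilon)$. Take a representative $x'$ within $1/T$ of $x$. Then
$$\mathtt{AdvGap}_t(x')\le(\kappa+1+2\sqrt d\ln T)\,\varepsilon<15\,\varepsilon\sqrt d\,\ln^{3/2}T.$$
Also $t>(\varepsilon/2)^{-2}/9$, so $x'\in\mathcal A_{\varepsilon/2}$.

Cover $\mathcal A_{\varepsilon/2}$ by at most $\gamma(\varepsilon/2)^{-z}$ sets of diameter at most $\varepsilon/2$, and enlarge each by $1/T$. The enlarged sets cover $S_t(\kappa\varepsilon)$. Their diameter is at most $\varepsilon/2+2/T\le\varepsilon$. ∎

The lemma applies to $\kappa=1$, and to $\kappa=120K$ once $T$ exceeds an absolute constant. The change of multiplier costs at most a factor $2$ in (3.3). So Theorem 3.1 implies the $\mathtt{AdvZoomDim}$ bound, with a smaller prefactor.

## 6 PersDim Examples

In this section the action space is $([0,1]^d,\ell_\infty)$. Let $f:[0,1]^d\to[0,1]$ be $1$-Lipschitz, with gap function $\Delta=\max f-f$. Let $\mathcal I(f,m)$ be the class of uncorrupted instances with $\mu_t=f$ for $t\le m$. Later rounds are unrestricted.

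**Proposition 6.1.** Suppose $f$ has $\mathtt{ZoomDim}_{\gamma,1}=z$, and $m\ge T/q$ for an integer $q\ge1$. Then every instance in $\mathcal I(f,m)$ has $\mathtt{PersDim}_{q^d\gamma,1}\le z$.

*Proof.* We have $M_t\ge\min(t,m)\,\Delta\ge t\Delta/q$. Hence $S_t(\varepsilon)\subseteq\{\Delta\le\min(q\varepsilon,1)\}$. The latter set is covered by at most $\gamma\varepsilon^{-z}$ sets of diameter at most $q\varepsilon$. Each splits into $q^d$ sets of diameter at most $\varepsilon$. ∎

**A polynomial separation.** Let $T=3m$, with deterministic rewards. Take $\mu_t(x)=(1-\|x\|_\infty)/2$ in the first $m$ rounds and $\mu_t(x)=(1+\|x\|_\infty)/2$ in the next $m$. The last $m$ rounds are arbitrary. Proposition 6.1 applies with $z=0$, so our regret is $O_d(\sqrt{TL})$.

On the other hand, all arms are tied at time $2m$. For $\varepsilon=T^{-1/(d+2)}$, the set $\mathcal A_\varepsilon$ therefore contains every representative arm. A volume comparison gives $\mathcal N_\varepsilon(\mathcal A_\varepsilon)\ge(3\varepsilon)^{-d}$. So for every $\gamma$, the value $z=\mathtt{AdvZoomDim}_\gamma$ satisfies $\gamma/T\ge3^{-d}\varepsilon^{z+2}$, and
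$$T^{\frac{z+1}{z+2}}\gamma^{\frac1{z+2}}\ge3^{-d/2}\,T^{\frac{d+1}{d+2}}.$$
No choice of multiplier brings the earlier bounds below the worst-case rate.

**Shorter prefixes.** The finer bound (3.2) is near-optimal for all the following classes at once. Define
$$Q(\varepsilon)=\{x:m\Delta(x)\le\varepsilon T\},\qquad\Psi=\sup_{0<\varepsilon\le1}\min\Big\{\varepsilon T,\ \frac{\mathcal N_\varepsilon(Q(\varepsilon))}{\varepsilon}\Big\}.$$

**Theorem 6.2.** Let $T\ge1024$ and $0\le m\le T/16$.

(a) CreditZooming with $\delta=1/T$ has $\mathbb E[R(T)]\le O_d(\Psi\ln^{d+4}T)$ on every instance in $\mathcal I(f,m)$.

(b) Every algorithm, even one that knows $f$ and $m$, has $\mathbb E[R(T)]\ge\Omega_d(\Psi)$ on some oblivious instance in $\mathcal I(f,m)$.

The proof is in Appendix C. For example, $f(x)=1-\|x\|_\infty$ has $\mathcal N_\varepsilon(Q(\varepsilon))=\Theta_d(\min\{T/m,1/\varepsilon\}^d)$. The optimal regret is then
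$$\widetilde\Theta_d\Big(\min\big\{\sqrt T\,(T/m)^{d/2},\ T^{(d+1)/(d+2)}\big\}\Big).$$

**Remark 6.3.** The checkpoints in (1.2) cannot be replaced by the single time $T$. Use the instance from Theorem 6.2(b), with $m=0$, for the first $T/2$ rounds, and let $y$ be its best arm. Afterwards use $\mu_t(x)=1-\|x-y\|_\infty$. Since $y$ is optimal in every round, expected regret is $\Omega_d(T^{(d+1)/(d+2)})$. Yet $S_T(\varepsilon)$ has diameter at most $4\varepsilon$ for every $\varepsilon$.

## 7 Application: Stochastic Rewards with Corruptions

Consider the *weak adversary* of Kang et al. (2023). In each round, a fresh clean reward function $g_t^\circ$ with mean $f$ is drawn. The adversary sees it and the past, but not $x_t$, and replaces it by $g_t$. We take both functions to have values in $[0,1]$. The corrupted rewards need not be Lipschitz in any sense. The total corruption is
$$\bar C=\sum_t\zeta_t,\qquad\zeta_t=\sup_x|g_t(x)-g_t^\circ(x)|.$$

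**Corollary 7.1.** Let the action space be $\lambda$-doubling, and let $z=\mathtt{ZoomDim}_{\gamma,1}$ for $f$. Without knowing $\bar C$, CreditZooming satisfies, with probability at least $1-2\delta$,
$$\sum_{t\le T}\Delta(x_t)\le O_\lambda\Big(T^{\frac{z+1}{z+2}}(\gamma L)^{\frac1{z+2}}+\bar C\Big).$$

*Proof.* Assume $L\le T$, as the claim is trivial otherwise. Take $\mu_t=f$, with $\mathbb E_t$ taken before $g_t^\circ$ is drawn. Then $c_t\le\mathbb E_t\zeta_t$.

Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12\mathbb E_s\zeta_s-\zeta_s)$ is a supermartingale. Hence $C\le2\bar C+2\ln(1/\delta)$ with probability at least $1-\delta$. Now apply Theorem 3.1 and (5.1). The term $\ln(1/\delta)\le\sqrt{TL}$ is absorbed. ∎

Kang et al. also allow sub-Gaussian noise. For means in $[0,1]$, this reduces to the bounded case by clipping observations at $O(\sqrt{\ln T})$ and rescaling the rewards and the metric. The clipping bias, at most $1/T$ per round, counts as corruption. The first term of the bound grows by a factor $O(\sqrt{\ln T})$.

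## 8 Conclusion

Adaptive discretization against an adversary needs a fine mesh only on the arms that have never fallen far behind. This gives a smaller dimension, near-optimal regret after a stochastic prefix, and an additive cost for corruption.

One direction remains open. Podimata and Slivkins also treat dynamic pricing under a one-sided Lipschitz condition. Our proof of (4.2) uses both sides, so it covers pricing only when expected revenue is Lipschitz, for instance when values have bounded densities. We do not know whether $\mathtt{PersDim}$ governs the one-sided problem.

## Appendix A: Probability Tools

We use three standard facts; see, e.g., Lattimore and Szepesvári (2020).

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $a>0$ with probability at most $1/a$.

**Azuma–Hoeffding inequality.** For an adapted sequence $Y_t\in[0,1]$ and $a>0$,
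$$\Pr\Big[\sum_{t\le T}(\mathbb E_tY_t-Y_t)\ge a\Big]\le e^{-2a^2/T}.$$

**Change of measure.** Run one algorithm on two oblivious instances with rewards independent across rounds. The KL divergence between the two laws of the history is the expected sum, under the first instance, of the divergences between the reward distributions at the played arms. The total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## Appendix B: Regret Analysis (Details)

### B.1 Properties of the Weights (Proof of Lemma 4.1)

Suppose $w_t$ is a positive probability vector, as it is at the start of the epoch. Since $\eta(u)w_t(u)/p_t(u)=Z_t$, the update (2.2) reads
$$w_{t+1}(u)=w_t(u)\big(1-\eta(u)(G_t+B)\big)+Z_t\big(G_t\mathbf 1\{x_t=u\}+\beta(u)\big).\tag{B.1}$$
Summing over $u$ gives $1-Z_t(G_t+B)+Z_t(G_t+B)=1$.

By (2.3), the first term of (B.1) is positive and $Z_t\ge1/T$. Therefore
$$w_{t+1}(u)\ge Z_t\beta(u)\ge T^{-2}.$$

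Next, multiply (B.1) by $\eta(u)$ and sum over $u$. This gives $Z_{t+1}\le Z_t+Z_t(G_t+B)/44\le2Z_t$. Hence
$$\frac{\eta(u)\beta(u)}{p_{t+1}(u)}=\frac{\beta(u)Z_{t+1}}{w_{t+1}(u)}\le\frac{Z_{t+1}}{Z_t}\le2.$$
In the first round of the epoch, the same quantity equals $\beta(u)\sum_v\eta(v)\le1$. ∎

### B.2 Credit Tracks the Lead (Proof of Lemma 4.2)

Condition on the history before epoch $k$ and fix $u\in A_k$. We drop the argument $u$ from $\eta,\beta,w_t,p_t,\ell_t$. Write
$$\frac{w_{t+1}}{w_t}=1+y_t+\xi_t,\qquad y_t=\frac{\eta\beta}{p_t},\qquad\xi_t=\eta\Big(\frac{G_t\mathbf 1\{x_t=u\}}{p_t}-G_t-B\Big).$$
The quantity $y_t$ is known before round $t$, and lies in $[0,2]$ by Lemma 4.1. By (2.3),
$$\xi_t\ge-\tfrac12,\qquad\bar\xi_t:=\mathbb E_t\xi_t=-\eta(\ell_t+B)\le\tfrac1{44}.$$
Since $(a-b)^2\le a^2+b^2$ for $a,b\ge0$, we also have
$$\mathbb E_t\xi_t^2\le\eta^2\Big(\frac1{p_t}+4\Big)\le\frac{5\eta^2}{p_t}=\frac5{44}\,y_t.$$

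*The weight.* Directly from the above,
$$\mathbb E_t\Big[\frac{w_{t+1}}{w_t}\Big]=1+y_t+\bar\xi_t\le\exp(y_t-\eta\ell_t).\tag{B.2}$$

*The inverse weight.* For $v\ge-\frac12$ we have $1/(1+v)\le1-v+2v^2$. Taking $v=\xi_t/(1+y_t)$ gives
$$\mathbb E_t\Big[\frac{w_t}{w_{t+1}}\Big]\le\frac1{1+y_t}\Big(1-\frac{\bar\xi_t}{1+y_t}+\frac{10}{44}\,y_t\Big).$$
Here $1/(1+y_t)\le e^{-y_t/2}$ because $y_t\in[0,2]$. Moreover,
$$-\frac{\bar\xi_t}{1+y_t}=-\bar\xi_t+\frac{\bar\xi_ty_t}{1+y_t}\le-\bar\xi_t+\frac{y_t}{44}.$$
Combining these facts with $1+a\le e^a$,
$$\mathbb E_t\Big[\frac{w_t}{w_{t+1}}\Big]\le\exp\Big(\eta(\ell_t+B)-\frac{y_t}4\Big).\tag{B.3}$$

*Concentration.* Let the sums below run over $n_k<s\le t$. By (B.2) and (B.3), the processes
$$\frac{w_{t+1}}{w_{n_k+1}}\exp\sum_s(\eta\ell_s-y_s)\qquad\text{and}\qquad\frac{w_{n_k+1}}{w_{t+1}}\exp\sum_s\Big(\frac{y_s}4-\eta(\ell_s+B)\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, with probability at least $1-2\delta/T$ neither ever exceeds $T/\delta$.

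All weights lie in $[T^{-2},1]$, and $\ln(T/\delta)+2\ln T=L$. Taking logarithms therefore yields
$$\frac14\sum_sy_s-\eta n_kB-L\ \le\ \eta\sum_s\ell_s\ \le\ \sum_sy_s+L.$$
Divide by $\eta$, and use $L/\eta=n_kr_k(u)$ and $B\le r_k(u)$. This is the claimed inequality.

Epoch $k$ has at most $n_k/44$ active arms, and $\sum_{k<K}n_k\le2T$. The total failure probability is thus at most $\delta/11$. ∎

### B.3 From Credit to Peak Lag (Proof of Lemma 4.3)

Fix an arm $x$. In a round $s$ of epoch $j$, let $u=\mathtt{act}_j(x)$. The Lipschitz condition and the definition of $c_s$ give
$$\big|\mathbb E_s[\mu_s(x_s)]-\mu_s(x)-\ell_s(u)\big|\le r_j(x)+2c_s.$$
The warm-up changes the lead by at most $n_{k_0}$ in absolute value. Summing Lemma 4.2 over the epochs begun by round $t$, we obtain
$$\tfrac14V_t(x)-E\le\mathrm{lead}_t(x)\le V_t(x)+E,\qquad E=n_{k_0}+2C+3\sum_{j\ge k_0:\ n_j<t}n_jr_j(x).$$

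By the discretization rule, either $r_j(x)=\varepsilon_j$ or $24n_jr_j(x)\le\alpha_jV_{n_j}(x)$. Credit never decreases, so in both cases
$$3n_jr_j(x)\le3n_j\varepsilon_j+\alpha_jV_t(x)/8.$$
Hence $E\le H_k+V_t(x)/8$, which proves (4.1).

In particular, $\mathrm{lead}_s(y)\ge-H_k$ for every arm $y$ and every $s\le t$. It follows that
$$\mathrm{lag}_s(x)=\mathrm{lead}_s(x)-\inf_y\mathrm{lead}_s(y)\le\tfrac98V_s(x)+2H_k\le\tfrac98V_t(x)+2H_k.$$
Maximizing over $s\le t$ gives (4.2). ∎

### B.4 A Small Floor Is Affordable (Proof of Lemma 4.4)

Let $a=\max\{44\Phi_k,\ \alpha_kH_k/3\}/n_k$. We claim that $\varepsilon_k\le2a$. This is clear if $a>1$. Otherwise let $\varepsilon$ be the smallest scale that is at least $a$. Since $\varepsilon<2a$, it suffices to show that $\varepsilon$ is affordable.

Consider the sets $X_r$ and $P_r$ built for this candidate floor. Let $r<1$ and $x\in X_r$. The scale $2r$ fails the test that defines the radius, so $\alpha_kV_{n_k}(x)<48n_kr$. Also $r\ge a$ gives $H_k\le3n_kr/\alpha_k$. By (4.2),
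$$M_{n_k}(x)\le\Big(\frac98\cdot48+6\Big)\frac{n_kr}{\alpha_k}=\kappa_k\,r\,n_k.$$
Thus $X_r\subseteq S_{n_k}(\kappa_kr)$. The inclusion also holds for $r=1$, because $S_{n_k}(\kappa_k)=\mathcal A$.

A set of diameter at most $r$ contains at most one point of $P_r$, so $|P_r|\le N_k(r)$. The scale that attains the minimum in $\Phi_k$ is at most $\Phi_k/n_k\le\varepsilon$. Consequently,
$$44L\sum_{r\ge\varepsilon}\frac{|P_r|}r\le44\Phi_k\le n_k\varepsilon,$$
and the claim follows. Finally,
$$H_{k+1}-H_k=3n_k\varepsilon_k\le6n_ka\le264\,\Phi_k+2\alpha_kH_k.\qquad∎$$

### B.5 Regret Bounds (Proof of Theorem 3.1)

By Azuma–Hoeffding, with probability at least $1-e^{-2L}\ge1-\delta/2$,
$$\sum_{t\le T}\big(\mathbb E_t[\mu_t(x_t)]-\mu_t(x_t)\big)\le\sqrt{TL}.$$
Assume this and the clean event. Then (4.1) gives $R(T)\le H_K+\sqrt{TL}$. Since $n_{k_0}\le\min(T,88L)\le\sqrt{88TL}$, we obtain (3.1).

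Lemma 4.4 and $\prod_k(1+2\alpha_k)\le e^2$ give
$$H_K\le e^2\Big(n_{k_0}+2C+264\sum_{k_0\le k<K}\Phi_k\Big),$$
which proves (3.2).

For (3.3), suppose we have numbers $\gamma_k\ge\gamma$ such that
$$N_k(r)\le\gamma_kr^{-z}\quad\text{for all scales }r\ge n_k^{-1/2}.\tag{B.4}$$
Put $\theta=(\gamma_kL/n_k)^{1/(z+2)}$, so that $\theta\ge n_k^{-1/2}$. If $\theta>1$, the choice $\varepsilon=1$ gives $\Phi_k\le n_k+L\le2n_k\theta$. Otherwise choose the scale $\varepsilon\in[\theta,2\theta)$. Summing a geometric series,
$$\Phi_k\le2n_k\theta+2L\gamma_k\theta^{-z-1}=4n_k\theta.$$

Write $j=K-k$, so that $n_k\le2^{1-j}T$. Using $\frac{z+1}{z+2}\ge\frac12\ge\frac1{z+2}$, we get
$$\sum_{k_0\le k<K}\Phi_k\le4\,T^{\frac{z+1}{z+2}}(\gamma L)^{\frac1{z+2}}\sum_{j=1}^{K-k_0}2^{(1-j)/2}\Big(\frac{\gamma_{K-j}}\gamma\Big)^{1/2}.\tag{B.5}$$
As $L\le T$, we also have $\sqrt{TL}\le T^{\frac{z+1}{z+2}}(\gamma L)^{\frac1{z+2}}$. It remains to verify (B.4) and bound the last sum in (B.5).

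*General spaces.* Let $z=\mathtt{PersDim}_{\gamma,120K}$. Since $\kappa_k\le120K$, (B.4) holds with $\gamma_k=\gamma$. The sum is then at most $4$.

*Doubling spaces.* Let $z=\mathtt{PersDim}_{\gamma,1}$ and $r'=\min(\kappa_kr,1)$. The set $S_{n_k}(\kappa_kr)=S_{n_k}(r')$ is covered by at most $\gamma r^{-z}$ sets of diameter at most $r'$. Halve each of them $\lceil\log_2\kappa_k\rceil$ times. Since $\kappa_k\le120j(j+1)$, this proves (B.4) with
$$\gamma_k/\gamma=\lambda^{\lceil\log_2\kappa_k\rceil}\le(480j^2)^{\log_2\lambda}.$$
The right side is polynomial in $j$, so the sum in (B.5) is bounded by a function of $\lambda$ alone. ∎

## Appendix C: PersDim Examples (Proof of Theorem 6.2)

Taking $\varepsilon=T^{-1/2}$ in the definition of $\Psi$ shows that $\Psi\ge\sqrt T$.

**Upper bound.** Since $M_t\ge\min(t,m)\,\Delta\ge(tm/T)\,\Delta$, we have $S_t(\varepsilon)\subseteq Q(\varepsilon)$ for all $t$ and $\varepsilon$.

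Fix an epoch $k$ and let $\kappa=120K$. If $\Psi\ge n_k$, then $\Phi_k\le n_k+L\le2\Psi$. Otherwise let $\varepsilon$ be the smallest scale greater than $\Psi/n_k$.

For a scale $r\ge\varepsilon$, put $r'=\min(\kappa r,1)$, so that $Q(\kappa r)=Q(r')$. Since $r'T>\Psi$, the definition of $\Psi$ forces $\mathcal N_{r'}(Q(r'))\le r'\Psi$. Splitting each covering set into $\kappa^d$ pieces gives $N_k(r)\le\kappa^{d+1}r\Psi$. There are at most $K$ such scales, so
$$\Phi_k\le2\Psi+LK\kappa^{d+1}\Psi.$$
Now apply (3.2). The failure event adds at most $1$ to the expected regret.

**Lower bound.** We use the standard hidden-bump argument (Kleinberg, 2004; Slivkins, 2014), placing the bumps at arms whose lag after the prefix is small.

Fix $\varepsilon\le1/32$ and put $h=4\varepsilon$. Let $y_0$ maximize $f$, and choose $y_1$ in the cube at distance exactly $4h\le1/2$ from $y_0$. Since $m\le T/16$, we have $y_1\in Q(\varepsilon)$.

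Extend these two points to a maximal set $\{y_0,\dots,y_J\}\subseteq Q(\varepsilon)$ with pairwise distances at least $4h$. The balls of radius $4h$ around these points cover $Q(\varepsilon)$. Therefore
$$2J\ge J+1\ge32^{-d}\,\mathcal N_\varepsilon(Q(\varepsilon)).$$

Define $1$-Lipschitz functions with values in $[\frac12,\frac34]$ by
$$f_0(x)=\tfrac12+(h-\|x-y_0\|_\infty)_+,\qquad f_j(x)=\max\big\{f_0(x),\ \tfrac12+2h-\|x-y_j\|_\infty\big\}\quad(1\le j\le J).$$
Instance $j$ has independent Bernoulli rewards, with mean $f$ through round $m$ and mean $f_j$ afterwards. Write $\mathbb E^{(j)}$ for expectation under it.

For $j\ge1$, let $U_j$ be the open ball of radius $2h$ around $y_j$, and let $T_j$ count the plays in $U_j$ after round $m$. These balls are disjoint. We have $f_0=\frac12$ on $U_j$, and $f_j=f_0$ outside $U_j$.

Let $b=\frac1{100}\min\{hT,J/h\}$, and suppose $\mathbb E^{(0)}[R(T)]<b$. In instance $0$, arm $y_0$ is optimal in every round, so $R(T)\ge h\sum_{j\ge1}T_j$. Hence some $j\ge1$ satisfies
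$$\mathbb E^{(0)}[T_j]\le\tfrac1{100}\min\{T,h^{-2}\}.$$

For $0\le a\le2h\le\frac14$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12+a)\big)=-\tfrac12\ln(1-4a^2)\le11h^2.$$
The histories under instances $0$ and $j$ therefore have divergence at most $0.11$, and total variation distance at most $1/4$. Thus $\mathbb E^{(j)}[T_j]\le0.26\,T$.

In instance $j$, compare the algorithm with $y_j$. The prefix contributes at least $-m\Delta(y_j)\ge-hT/4$. Each later play outside $U_j$ contributes at least $h$, and each later play inside contributes at least $0$. So
$$\mathbb E^{(j)}[R(T)]\ge hT\Big(\frac{15}{16}-0.26-\frac14\Big)\ge b.$$

In either case, some instance has expected regret at least
$$b\ge\frac1{800\cdot32^d}\min\Big\{\varepsilon T,\ \frac{\mathcal N_\varepsilon(Q(\varepsilon))}\varepsilon\Big\}.$$

It remains to consider $\varepsilon>1/32$. There the minimum is at most $32^{d+1}\le32^d\sqrt T$, while at $\varepsilon=T^{-1/2}\le1/32$ it equals $\sqrt T$. So restricting the supremum in $\Psi$ to $\varepsilon\le1/32$ loses at most a factor $32^d$, which proves (b). ∎
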